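# Coercivity of the Dirichlet–Neumann Quality Criterion for the Schrödinger Equation with a Special Gradient Term

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the quality criterion equal to the squared $L_2$ distance between the Dirichlet and Neumann solutions of a Schrödinger equation. The potential is bounded and complex, and the gradient term has a real Lipschitz coefficient vanishing on the boundary. In every bounded $C^{1,1}$ domain and on every time interval, both solutions are estimated by the right-hand sides and by their difference in an arbitrarily thin boundary layer. For the cubic equation with given control and right-hand sides, this difference therefore determines both initial states with Lipschitz stability among uniformly bounded solutions. For the linear equation without the gradient term, one force controls both problems exactly. In three dimensions the class $C^{1,1}$ is sharp: for every weaker modulus of continuity of the normal, there is a domain in which the estimate fails on every time interval.

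**Keywords:** Schrödinger equation, Quality criterion, Observability, Simultaneous control, Gaussian beams

## Introduction

Optimal control of the nonlinear Schrödinger equation with a special gradient term by a complex potential was considered in Salmanov (2020, 2025), on the basis of the solvability results of Iskenderov et al. (2018). In these works the equation is solved twice, with the Dirichlet condition for $\psi_1$ and the Neumann condition for $\psi_2$, and the quantity $\|\psi_1-\psi_2\|^2_{L_2}$ is minimized. Existence and uniqueness of a minimizer are treated in Salmanov (2020), and the first variation and a necessary condition in Salmanov (2025). Here we ask what this criterion measures: can the two states be close without both being small? At high frequency the two waves follow the same rays and differ, to leading order, only by a sign at each reflection, so the answer depends on the geometry.

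For a single boundary condition, estimates of a solution by its values on part of the domain or boundary are classical (Lebeau, 1992; Machtyngier, 1994). They do not apply when only $\psi_1-\psi_2$ is known. The closest work is Burq and Moyano (2023), where the Dirichlet and Neumann *heat* equations are driven to zero by one control acting on any set of positive measure. There the sum and the difference of the solutions are viewed as one function on the doubled domain, and we borrow this idea. Their argument uses parabolic dissipation, and they leave the wave equation as a question. The metric of the doubled domain is in general only Lipschitz, so Lebeau's theorem is not available on it. We know of no earlier lower bound for the Schrödinger criterion.

We prove such a bound in all bounded $C^{1,1}$ domains, under condition (5) below (Theorem 2), and apply it to the control problem (Theorems 3 and 4). We then show that in three dimensions it fails under any weaker modulus of continuity of the normal (Theorem 5).

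The tools are classical. They are Rellich's identity, the Fourier transform in time as in Burq and Zworski (2004), the compactness–uniqueness argument of Bardos et al. (1992), and Gaussian beams on a stable orbit (Ralston, 1977; Babich & Buldyrev, 1991). In the counterexample, the curvature correction to the reflection coefficient (see Keller et al., 1956) is cancelled by the alternating-gradient focusing of Courant et al. (1952).

## Method

Let $D\subset\mathbb R^n$, $n\ge2$, be a bounded domain with boundary $\Gamma$ and outer normal $\nu$. For $T,\delta>0$ put
$$\Omega=D\times(0,T),\quad S=\Gamma\times(0,T),\quad D_\delta=\{x\in D:\operatorname{dist}(x,\Gamma)<\delta\},\quad\Omega_\delta=D_\delta\times(0,T).$$
We consider the unregularized criterion
$$J_0(v)=\|\psi_1-\psi_2\|^2_{L_2(\Omega)}\tag{1}$$
on the set $V$ of real Lipschitz controls $v=(v_0(t),v_1(t))$ with $|v_m|\le b_m$ and $|v_m'|\le d_m$, $m=0,1$. For $p=1,2$ the states satisfy
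$$i\partial_t\psi_p+a_0\Delta\psi_p+ia_1(x,t)\cdot\nabla\psi_p-a(x)\psi_p+(v_0+iv_1)\psi_p+a_2|\psi_p|^2\psi_p=f_p\quad\text{in }\Omega,\tag{2}$$
$$\psi_p(x,0)=\varphi_p(x),\tag{3}$$
$$\psi_1|_S=0,\qquad\partial_\nu\psi_2|_S=0.\tag{4}$$
Here $a_0>0$, $a_2\in\mathbb C$, $f_p\in L_2(\Omega)$, the function $a\in L_\infty(D)$ is real, and
$$a_1:\overline\Omega\to\mathbb R^n\ \text{is Lipschitz},\qquad a_1|_S=0.\tag{5}$$

We write $\psi=(\psi_1,\psi_2)$, and likewise for other pairs. The operator
$$P=i\partial_t+a_0\Delta+ia_1\cdot\nabla$$
acts on pairs componentwise. Let $E_1$ and $E_2$ be the subspaces of $W_2^2(D)$ defined by $u|_\Gamma=0$ and by $\partial_\nu u|_\Gamma=0$, respectively, and put
$$B_p=C^0([0,T],E_p)\cap C^1([0,T],L_2(D)).$$

**Definition 1.** A solution of (2)–(4) is a pair $\psi\in B_1\times B_2$ for which (2) and (3) hold almost everywhere.

Let $\Delta_1$ and $\Delta_2$ be the self-adjoint Dirichlet and Neumann Laplacians, defined by their quadratic forms. We use the following known facts (Grisvard, 1985, Theorem 1.5.1.2 and Chapter 2).

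**Theorem 1.** Let $\Gamma\in C^{1,1}$. Then $E_p$ is the domain of $\Delta_p$, and
$$\|u\|_{W_2^2(D)}\le C\big(\|\Delta u\|_{L_2(D)}+\|u\|_{L_2(D)}\big),\qquad u\in E_p.\tag{6}$$
The map $u\mapsto(u|_\Gamma,\partial_\nu u|_\Gamma)$ sends $W_2^2(D)$ onto $W_2^{3/2}(\Gamma)\times W_2^{1/2}(\Gamma)$.

## The Coercivity Estimate and Its Consequences for the Control Problem

In this section $\Gamma\in C^{1,1}$ and (5) holds. In the proofs of Lemmas 1–3 and Theorem 2 we rescale time so that $a_0=1$. We continue $a_1$ by zero for $x\notin D$, and as a constant in $t$ for $t<0$ and for $t>T$. It remains bounded and Lipschitz.

Let $\Lambda$ be the Fourier multiplier in $t$ with symbol $|\lambda|^{1/2}$. For functions on $D\times\mathbb R$, the symbols $\|\cdot\|$ and $\|\cdot\|_\delta$ denote the norms of $L_2(D\times\mathbb R)$ and $L_2(D_\delta\times\mathbb R)$.

**Lemma 1.** If $u_p\in L_2(\mathbb R,E_p)\cap W_2^1(\mathbb R,L_2(D))$ for $p=1,2$, then
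$$\|\nabla u\|+\|\Lambda u\|\le C\big(\|(1+\Lambda)(u_1-u_2)\|_\delta+\|Pu\|+\|u\|\big).\tag{7}$$

**Proof.** For $w\in W_2^2(D)$, $\lambda\in\mathbb R$ and a real Lipschitz field $X$, integration by parts gives Rellich's identity
$$\begin{aligned}2\operatorname{Re}\int_D(\Delta w+\lambda w)\,X\cdot\nabla\bar w={}&\int_\Gamma\Big[2\operatorname{Re}(\partial_\nu w\,X\cdot\nabla\bar w)-(X\cdot\nu)(|\nabla w|^2-\lambda|w|^2)\Big]\\&+\int_D\Big[(\operatorname{div}X)(|\nabla w|^2-\lambda|w|^2)-2\operatorname{Re}\sum_{j,k}\partial_jX_k\,\partial_jw\,\partial_k\bar w\Big].\end{aligned}\tag{8}$$
Since $\nu$ is Lipschitz, there is a Lipschitz field $Z$ on $\overline D$ that equals $(x\cdot\nu)\nu$ on $\Gamma$ and vanishes in $D\setminus D_{\delta/2}$. Put
$$X_+=x,\qquad X_-=x-2Z.$$

Let $y\in E_1\times E_2$ and $G=(\Delta+\lambda)y$. Write $y_\pm=y_2\pm y_1$ and $G_\pm=G_2\pm G_1$. On $\Gamma$ we have
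$$y_\pm=y_2,\qquad\nabla y_\pm=\nabla_\Gamma y_2\pm(\partial_\nu y_1)\nu,\qquad X_\pm=x_{\rm tan}\pm(x\cdot\nu)\nu.$$
Thus $|y_\pm|$, $|\nabla y_\pm|$ and $X_\pm\cdot\nabla\bar y_\pm$ do not depend on the sign, while $\partial_\nu y_\pm$ and $X_\pm\cdot\nu$ change with it. The boundary terms therefore cancel when we add (8) for $(y_+,X_+)$ and for $(y_-,X_-)$. Setting
$$\mathcal R(G,y)=\operatorname{Re}\sum_\pm\int_DG_\pm\,X_\pm\cdot\nabla\bar y_\pm,$$
we obtain
$$2\int_D|\nabla y|^2\le-\mathcal R(G,y)+n\int_D(|\nabla y|^2-\lambda|y|^2)+C\int_{D_{\delta/2}}(|\nabla y_-|^2+|\lambda||y_-|^2).$$

By Green's formula, $\big|\int_D(|\nabla y|^2-\lambda|y|^2)\big|\le\|G\|_{L_2(D)}\|y\|_{L_2(D)}$. Next apply the interpolation inequality $\|w\|_{W_2^1}^2\le C\|w\|_{L_2}\|w\|_{W_2^2}$ to $y_-$ times a smooth cutoff. Together with (6), this gives
$$\int_{D_{\delta/2}}|\nabla y_-|^2\le C\|y_-\|_{L_2(D_\delta)}\big((1+|\lambda|)\|y\|_{L_2(D)}+\|G\|_{L_2(D)}\big).$$
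Hence, for all real $\lambda$,
$$\int_D(|\nabla y|^2+|\lambda||y|^2)\le-\mathcal R(G,y)+C\big(\|G\|_{L_2(D)}+(1+|\lambda|)\|y_-\|_{L_2(D_\delta)}\big)\|y\|_{L_2(D)}.\tag{9}$$

We apply (9) to the Fourier transform of $u$, normalized so that $i\partial_t$ becomes $\lambda$, and integrate in $\lambda$. By Plancherel's theorem, $G$ is then replaced by $Pu-ia_1\cdot\nabla u$.

The gradient term contributes to $\mathcal R$ only at lower order. Indeed, the matrix $Y_{jk}=a_{1j}X_k-a_{1k}X_j$ is antisymmetric, Lipschitz and zero on $\Gamma$. Therefore
$$\operatorname{Re}\int_Di(a_1\cdot\nabla w)(X\cdot\nabla\bar w)=\frac i2\sum_{j,k}\int_DY_{jk}\,\partial_jw\,\partial_k\bar w=-\frac i2\sum_{j,k}\int_D(\partial_jY_{jk})\,w\,\partial_k\bar w.$$
It follows that
$$\|\nabla u\|^2+\|\Lambda u\|^2\le C(\|Pu\|+\|u\|)(\|\nabla u\|+\|u\|)+C\|(1+\Lambda)(u_1-u_2)\|_\delta\,\|(1+\Lambda)u\|.$$
Young's inequality gives (7). ∎

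**Lemma 2.** Let $\psi^m\in B_1\times B_2$ be bounded in $C^0([0,T],L_2(D))$. Suppose that $P\psi^m$ is bounded in $L_2(\Omega)$ and that $\psi_1^m-\psi_2^m\to0$ in $L_2(\Omega_\delta)$. Then a subsequence of $\psi^m$ converges in $L_2(\Omega)$.

**Proof.** Fix $\eta\in C_0^\infty(0,T)$. For $R\ge1$ put $u^m=(R+\Lambda)^{-1}(\eta\psi^m)$. Then
$$(R+\Lambda)Pu^m=P(\eta\psi^m)-i[a_1,\Lambda]\cdot\nabla u^m.$$
The commutator is an integral operator in time with kernel $c\,(a_1(x,s)-a_1(x,t))|t-s|^{-3/2}$. This kernel is bounded by $C\min(|t-s|^{-1/2},|t-s|^{-3/2})$, so the commutator is bounded on $L_2$. Hence
$$\|Pu^m\|+\|u^m\|\le CR^{-1}(1+\|\nabla u^m\|).$$
For large $R$, Lemma 1 now gives
$$\|\nabla u^m\|+\|\Lambda u^m\|\le C\big(\|\psi_1^m-\psi_2^m\|_{L_2(\Omega_\delta)}+R^{-1}\big),\tag{10}$$
with $C$ independent of $m$ and $R$.

Write $\eta\psi^m=Ru^m+\Lambda u^m$. For fixed $R$ the first term is bounded in $W_2^{1/2}(\Omega)$, so it is precompact in $L_2(\Omega)$. The second term has norm at most $2C/R$ for large $m$. Since $R$ is arbitrary, $\eta\psi^m$ is precompact. The uniform bound in $C^0([0,T],L_2(D))$ allows us to remove $\eta$. ∎

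The next lemma is of a known type (Isakov, 1993; Baudouin & Puel, 2002). We include a proof for the low regularity needed here.

**Lemma 3.** Let a pair $\psi\in L_2(\mathbb R^n\times(0,T))$ vanish for $x\notin D$. If the distribution $P\psi$ is a function and $|P\psi|\le M|\psi|$, then $\psi=0$.

**Proof.** Choose the origin and $r$ so that $1<|x|<r$ on $\overline D$. Let $[t_0-\varepsilon,t_0+\varepsilon]\subset(0,T)$, and put
$$\rho=\tfrac12|x|^2-r^2\varepsilon^{-2}(t-t_0)^2.$$
The symmetric and antisymmetric parts of $e^{s\rho}(i\partial_t+\Delta)e^{-s\rho}$ are
$$\mathcal S=i\partial_t+\Delta+s^2|x|^2,\qquad\mathcal A=-is\rho_t-2s\,x\cdot\nabla-sn.$$
Their commutator is $[\mathcal S,\mathcal A]=-4s\Delta+4s^3|x|^2+s\rho_{tt}$.

Let $z$ be smooth with compact support in $\{1<|x|<r\}\times(0,T)$, and let $w=e^{s\rho}z$. With norms in $L_2(\mathbb R^{n+1})$, for large $s$ we have
$$\|e^{s\rho}(i\partial_t+\Delta)z\|^2\ge([\mathcal S,\mathcal A]w,w)\ge4s\|\nabla w\|^2+3s^3\|w\|^2.$$
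Also $\|e^{s\rho}a_1\cdot\nabla z\|^2\le C(\|\nabla w\|^2+s^2\|w\|^2)$. Thus, for large $s$,
$$s^3\|e^{s\rho}z\|^2\le C\|e^{s\rho}Pz\|^2.\tag{11}$$
Since $a_1$ is Lipschitz, Friedrichs' mollification lemma extends (11) to all $z\in L_2$ with such support and with $Pz\in L_2$.

Take $z=\eta\psi$, where $\eta\in C_0^\infty(0,T)$ equals $1$ for $|t-t_0|\le\varepsilon$. Then $|Pz|\le M|z|+|\eta'\psi|$, and (11) gives $\|e^{s\rho}z\|\le Ce^{-sr^2/2}$ for large $s$. But $\rho\ge-r^2/4$ when $|t-t_0|\le\varepsilon/2$. Letting $s\to\infty$ shows that $\psi=0$ for these $t$. The point $t_0$ was arbitrary. ∎

**Theorem 2.** Let $\Gamma\in C^{1,1}$, let (5) hold, and let $T,\delta,M>0$. There is a constant $C=C(D,T,\delta,M,a_0,a_1)$ with the following property. If $\psi\in B_1\times B_2$ and $g\in L_2(\Omega)$ satisfy
$$|P\psi|\le M|\psi|+g\quad\text{almost everywhere in }\Omega,\tag{12}$$
then
$$\max_{0\le t\le T}\|\psi(\cdot,t)\|_{L_2(D)}\le C\big(\|\psi_1-\psi_2\|_{L_2(\Omega_\delta)}+\|g\|_{L_2(\Omega)}\big).\tag{13}$$

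**Proof.** We have
$$\frac d{dt}\int_D|\psi|^2=\int_D(\operatorname{div}a_1)|\psi|^2+2\operatorname{Im}\int_DP\psi\cdot\bar\psi.$$
By (12) and Gronwall's lemma,
$$\|\psi(\cdot,t)\|_{L_2(D)}\le C\big(\|\psi(\cdot,s)\|_{L_2(D)}+\|g\|_{L_2(\Omega)}\big),\qquad s,t\in[0,T].\tag{14}$$
So it suffices to bound $\|\psi\|_{L_2(\Omega)}$ by the right side of (13).

If this is impossible, there are $\psi^m$ and $g^m$ satisfying (12) with
$$\|\psi^m\|_{L_2(\Omega)}=1,\qquad\|\psi_1^m-\psi_2^m\|_{L_2(\Omega_\delta)}+\|g^m\|_{L_2(\Omega)}\to0.$$
By (14) and Lemma 2, we may assume that $\psi^m\to\psi$ strongly and $P\psi^m\to F$ weakly in $L_2(\Omega)$. Then $\|\psi\|_{L_2(\Omega)}=1$, $|F|\le M|\psi|$, and $\psi_1=\psi_2$ in $\Omega_\delta$. With $P^*=P+i\operatorname{div}a_1$, Green's formula gives in the limit
$$\int_\Omega\psi_p\,\overline{P^*(\eta\zeta)}=\int_\Omega F_p\,\overline{\eta\zeta},\qquad\eta\in C_0^\infty(0,T),\quad\zeta\in E_p.\tag{15}$$
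Taking $\zeta\in C_0^\infty(D_\delta)$ shows that $F_1=F_2$ in $\Omega_\delta$.

Fix $p$ and let $\zeta\in W_2^2(D)$ be arbitrary. By the trace statement of Theorem 1 and a cutoff, we can write $\zeta=\zeta'+\zeta''$, where $\zeta'\in E_p$, and $\zeta''\in E_{3-p}$ vanishes outside $D_\delta$. Identity (15) holds for $\zeta''$ with the index $3-p$. It then holds with the index $p$ as well, because the two components of $\psi$, and those of $F$, agree in $\Omega_\delta$.

Thus (15) holds for every $\zeta\in W_2^2(D)$. This means that the extensions by zero satisfy $P\psi=F$ in $\mathbb R^n\times(0,T)$. Lemma 3 gives $\psi=0$, a contradiction. ∎

We now return to problem (1)–(4).

**Theorem 3.** Let $\Gamma\in C^{1,1}$, let (5) hold, and let $T,\delta,K>0$. There is a constant $C$, independent of $v\in V$, $f$ and the initial data, such that every solution with $|\psi|\le K$ satisfies
$$\|\varphi\|^2_{L_2(D)}\le C\big(J_0(v)+\|f\|^2_{L_2(\Omega)}\big),\qquad J_0(v)\le C\big(\|\varphi\|^2_{L_2(D)}+\|f\|^2_{L_2(\Omega)}\big).\tag{16}$$
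Let $\tilde\psi$ be another solution with the same $v$ and $f$, with initial data $\tilde\varphi$, and with $|\tilde\psi|\le K$. Then
$$C^{-1}\|\varphi-\tilde\varphi\|_{L_2(D)}\le\|(\psi_1-\psi_2)-(\tilde\psi_1-\tilde\psi_2)\|_{L_2(\Omega_\delta)}\le C\|\varphi-\tilde\varphi\|_{L_2(D)}.\tag{17}$$
If $a_2=0$, the bound $K$ is not needed.

**Proof.** Put $M=\|a\|_{L_\infty}+b_0+b_1+3|a_2|K^2$. The pair $\psi$ satisfies (12) with $g=|f|$, and the pair $\psi-\tilde\psi$ satisfies it with $g=0$. Apply (13) and (14) to each. ∎

In particular, when $f=0$ the criterion is comparable to $\|\varphi_1\|^2_{L_2(D)}+\|\varphi_2\|^2_{L_2(D)}$ for every admissible control whose solution is bounded by $K$. This is true even if $\varphi_1=\varphi_2$. In the three-dimensional setting of Salmanov (2025), a bound $K$ comes from the $W_2^2$ estimates quoted there and the embedding $W_2^2(D)\subset L_\infty(D)$.

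**Theorem 4.** Let $\Gamma\in C^{1,1}$, $a_1=0$, $a_2=0$, $v\in V$ and $T,\delta>0$. For any initial pair and any target pair in $L_2(D)\times L_2(D)$, there is one function $h\in L_2(\Omega)$, vanishing outside $\Omega_\delta$, such that the mild solution of (2)–(4) with $f_1=f_2=h$ reaches the target at time $T$.

**Proof.** The propagators are
$$\mathcal U_p(t,s)=\exp\Big(\int_s^t(iv_0-v_1)\Big)\,e^{i(t-s)(a_0\Delta_p-a)}.$$
We must show that the operator $h\mapsto\big(\int_0^T\mathcal U_p(T,s)h(s)\,ds\big)_{p=1,2}$ maps $L_2(\Omega_\delta)$ onto $L_2(D)\times L_2(D)$. Its adjoint sends $(\xi_1,\xi_2)$ to $(\Phi_1+\Phi_2)|_{\Omega_\delta}$, where $\Phi_p(s)=\mathcal U_p(T,s)^*\xi_p$.

For $\xi_p\in E_p$, the pair $(\Phi_1,-\Phi_2)$ belongs to $B_1\times B_2$ and satisfies (12) with $g=0$. By (13) and density, the adjoint is bounded below. This proves surjectivity. ∎

## The Sharpness of the Condition on the Boundary

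Let $n=3$. Let $\varpi$ be a concave modulus of continuity with $\varpi(r)/r\to\infty$ as $r\to0$. A $C^1$ domain is of class $C^{1,\varpi}$ if its normal has modulus of continuity $C\varpi$. If $\varpi(r)=r\log(1/r)$ near zero, such a domain is of class $C^{1,\alpha}$ for every $\alpha<1$.

The Dirichlet and Neumann waves agree again after two reflections. We therefore look for stable closed rays on which every second segment is very short. Curvature also shifts the two quasi-eigenvalues relative to each other by an amount that does not vanish at high frequency. Mirrors of alternating curvature will cancel this shift while keeping the ray stable.

**Lemma 4.** There is a bounded $C^{1,\varpi}$ domain $D\subset\mathbb R^3$, with boundary smooth outside one circle, that has a sequence of periodic billiard trajectories with the following properties.

(a) Each trajectory is a convex equiangular $2N$-gon in a horizontal plane. Its vertices $y_m$ lie on the smooth part of $\Gamma$. Its open sides lie in $D$ and meet $\Gamma$ at the angle $\theta=\pi/(2N)$.

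(b) The side $e_m=[y_m,y_{m+1}]$ has length $\ell_1$ for even $m$ and $\ell_2$ for odd $m$. Along the sequence, $\ell_2/\ell_1\to0$.

(c) At $y_m$ the horizontal and vertical tangent directions are principal, with curvatures $(-1)^m\kappa_1$ and $(-1)^m\kappa_2$. Curvature is counted as positive for a convex domain.

(d) The formulas
$$\sigma_1=\frac{2\kappa_1}{\sin\theta},\qquad\sigma_2=2\kappa_2\sin\theta,\qquad2\cos\gamma_j=2-\sigma_j^2\ell_1\ell_2\tag{18}$$
define $\gamma_1,\gamma_2\in(0,\pi)$, and $\gamma_1,\gamma_2,\pi$ are rationally independent.

**Proof.** Use cylindrical coordinates with radius $r$ and height $z$. Start with a smooth convex body that coincides with $\{r<1\}$ for $|z|<1$. We replace its lateral surface by $r=1+\sum_{l\ge1}g_l$. Here $g_l$ is smooth and supported in the slab $|z-2^{-l}|<\varepsilon$, with $\varepsilon=2^{-l-2}$. These slabs are disjoint.

Fix $l$. For $N\ge4$ put
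$$\beta_1=(1-\varepsilon)\pi/N,\qquad\beta_2=\varepsilon\pi/N,\qquad\beta=(\beta_1-\beta_2)/2.$$
In the circle $r=1$, $z=2^{-l}$, inscribe the polygon whose central angles are alternately $2\beta_1$ and $2\beta_2$. It is equiangular and $\ell_j=2\sin\beta_j$, so $\ell_2/\ell_1\le C\varepsilon$. Choose $\kappa_1,\kappa_2\in(0,1)$ small and generic, so that (d) holds.

Near a vertex, let $s$ be the polar angle measured from it towards the short side, and let $\zeta=z-2^{-l}$. Take an even function $\chi\in C_0^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ near zero. For $0<d<\beta_2$ set
$$g_l=s\tan\beta\;\chi(s/\beta_2)\chi(\zeta/\varepsilon)+(c_1s^2+c_2\zeta^2)\chi(s/d)\chi(\zeta/d).\tag{19}$$
The supports belonging to different vertices are disjoint.

At the vertex the tangent plane is vertical. It makes the angles $\beta_2+\beta=\theta$ and $\beta_1-\beta=\theta$ with the two sides, which is the law of reflection. The horizontal and vertical principal curvatures are
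$$(1+2\tan^2\beta-2c_1)\cos^3\beta\qquad\text{and}\qquad-2c_2\cos\beta.$$
So (c) can be arranged at each vertex with $c_1,c_2$ bounded by an absolute constant.

Next we check that the open sides lie in $D$. The first term of (19) is nonnegative over the short side. On the long side, for $0<|s|<\beta_2$,
$$1-r=1-\frac{\cos\beta_1}{\cos(\beta_1-|s|)}\ge|s|\sin2\beta>|s|\tan\beta.$$
Thus the first term leaves the open sides inside the domain, with a gap of at least $c|s|$ near each vertex. The second term does not close this gap if $d$ is small.

Finally, $|g_l|+|\nabla g_l|\le C/N$ and $|\nabla^2g_l|\le C/\varepsilon$, with an absolute constant $C$. Since $r/\varpi(r)\to0$ as $r\to0$,
$$\sup_{r>0}\frac{\min(1/N,\,r/\varepsilon)}{\varpi(r)}\to0\qquad\text{as }N\to\infty.$$
We can therefore choose $N=N(l)$ so that $\|g_l\|_{C^{1,\varpi}}\le2^{-l-1}$. The resulting boundary is of class $C^{1,\varpi}$ and is smooth outside the circle $r=1$, $z=0$. ∎

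**Lemma 5.** Fix one trajectory from Lemma 4. There is a sequence of real numbers $\lambda$ and of pairs $u_1,u_2\in C^\infty(\overline D)$, supported near the trajectory, such that $u_1|_\Gamma=0$, $\partial_\nu u_2|_\Gamma=0$ and, in the norm of $L_2(D)$,
$$\|u_p\|\to1,\qquad\|(\Delta+\lambda)u_p\|\to0,\qquad\|u_1-u_2\|^2\to\frac{4\ell_2}{\ell_1+\ell_2}.\tag{20}$$

**Proof.** Let $L=N(\ell_1+\ell_2)$. Number the sides $m=0,\dots,2N$, with $e_{2N}$ a second copy of $e_0$. Let $s$ be arc length along the trajectory, and let $\xi=(\xi_1,\xi_2)$ be the horizontal and vertical coordinates orthogonal to a side. We construct beams
$$W_m^p=e^{ik\tau_m}A_m\big(1+k^{-1}h_m^p\big),\qquad\tau_m=s+\tfrac12\big(q_1(s)\xi_1^2+q_2(s)\xi_2^2\big)+O(|\xi|^3),$$
with $\operatorname{Im}q_j>0$.

In Steps 1–3, functions along a side are formal power series in $\xi$ with coefficients smooth in $s$ on a slightly extended side. Equalities on $\Gamma$ are equalities of Taylor series at the vertex. The eikonal equation $\nabla\tau_m\cdot\nabla\tau_m=1$ reduces to $q_j'+q_j^2=0$ and to linear ordinary differential equations for the higher coefficients. The transport equations also reduce to linear ordinary differential equations. Since $e_m$ is transversal to $\Gamma$, these equations are uniquely solvable, degree by degree, from data on $\Gamma$ at $y_m$.

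*Step 1. The phases.* We require $\tau_m=\tau_{m-1}$ on $\Gamma$ at $y_m$. The eikonal equation then gives $\partial_\nu\tau_m=-\partial_\nu\tau_{m-1}$ on $\Gamma$, and $\partial_\nu\tau_{m-1}(y_m)=\sin\theta$. Hence, on tangent vectors at $y_m$, the Hessian of $\tau_m-\tau_{m-1}$ is $-2\sin\theta$ times the second fundamental form. The horizontal and vertical unit tangent vectors have transverse projections of length $\sin\theta$ and $1$. Therefore the quadratic part stays diagonal, and
$$q_j\mapsto\frac{q_j}{1+\ell q_j}\ \text{ along a side of length }\ell,\qquad q_j\mapsto q_j-(-1)^m\sigma_j\ \text{ at }y_m.\tag{21}$$

Over two consecutive sides, the vector $(1,q_j)^{\mathsf T}$ is transformed, up to a factor, by
$$\begin{pmatrix}1&0\\-\sigma_j&1\end{pmatrix}\begin{pmatrix}1&\ell_2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\sigma_j&1\end{pmatrix}\begin{pmatrix}1&\ell_1\\0&1\end{pmatrix}.$$
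This real matrix has determinant $1$ and trace $2\cos\gamma_j$. It thus has an eigenvector $(1,q_j)^{\mathsf T}$ with $\operatorname{Im}q_j>0$ and eigenvalue $e^{\pm i\gamma_j}$. We take these $q_j$ as initial values. Then $\tau_{2N}=\tau_0+L$ through degree two.

For a series $h$ on $\Gamma$ at $y_0$, solve $\nabla\tau_m\cdot\nabla h_m=0$ with $h_0|_\Gamma=h$ and $h_m=h_{m-1}$ on $\Gamma$ at $y_m$. Put $\mathcal Ch=h_{2N}|_\Gamma$. The map $\mathcal C$ is linear and multiplicative, and it preserves the constant term.

Along a side, the coefficient of $\xi_j$ in $h_m$ is divided by $1+\ell q_j$. At a vertex it can only change sign. So $\mathcal C$ acts on linear terms with eigenvalues $\rho_j\in\{\pm e^{iN\gamma_j},\pm e^{-iN\gamma_j}\}$. On terms of degree $d\ge1$, modulo higher degrees, its eigenvalues are $\rho_1^{n_1}\rho_2^{n_2}$ with $n_1+n_2=d$. By (d), none of these equals $1$. Hence $\mathcal C-1$ is invertible in each positive degree, and therefore on series without constant term.

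Adding a homogeneous polynomial $h$ of degree $d\ge3$ to $\tau_0|_\Gamma$ changes $\tau_{2N}|_\Gamma$ by $\mathcal Ch$, modulo higher degrees. This is because the term of the eikonal equation that is quadratic in the increment has degree at least $2d-2>d$. By induction on $d$ we can thus arrange $\tau_{2N}=\tau_0+L$ to all orders.

*Step 2. The leading amplitude.* Suppose we are given series $G_m$ along the sides, with $G_{2N}=G_0$, and series $I_m$ at the vertices. Then there are $h_m$ such that
$$\begin{gathered}\nabla\tau_m\cdot\nabla h_m=G_m,\qquad h_m=h_{m-1}+I_m\ \text{ on }\Gamma,\qquad h_{2N}=h_0+c,\\ c=\sum_{m=0}^{2N-1}\int_{e_m}G_m\,ds+\sum_{m=1}^{2N}I_m(y_m).\end{gathered}\tag{22}$$
Indeed, the return map has the form $h\mapsto\mathcal Ch+R$ with $R(y_0)=c$, and the equation $(1-\mathcal C)h=R-c$ is solvable.

Apply (22) with $G_m=-\frac12\Delta\tau_m$ and $I_m=0$, and exponentiate. This gives nonvanishing amplitudes with
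$$2\nabla\tau_m\cdot\nabla A_m+A_m\Delta\tau_m=0,\qquad A_m=A_{m-1}\ \text{ on }\Gamma,\qquad A_{2N}=\mu A_0.$$
On a side we have $(\log|A_m|^2)'=-\operatorname{Re}(q_1+q_2)$ and $(\log\operatorname{Im}q_j)'=-2\operatorname{Re}q_j$. At a vertex, $|A_m|$ and $\operatorname{Im}q_j$ do not jump. So
$$\mathcal E=|A_m|^2(\operatorname{Im}q_1\operatorname{Im}q_2)^{-1/2}$$
is constant along the whole trajectory. In particular $|\mu|=1$.

*Step 3. The first correction.* For both values of $p$, the term of order $k^0$ in $(\Delta+k^2)W_m^p$ vanishes if
$$\nabla\tau_m\cdot\nabla h_m^p=\frac{i\Delta A_m}{2A_m}.$$
For $p=1$ we use the jumps $I_m=0$, so that $W_m^1=W_{m-1}^1$ on $\Gamma$. For $p=2$, the terms of orders $k$ and $k^0$ in $\partial_\nu(W_{m-1}^2+W_m^2)$ vanish on $\Gamma$ if
$$I_m=\frac{\partial_\nu(A_{m-1}+A_m)}{iA_m\,\partial_\nu\tau_{m-1}}=\frac{\Delta\tau_m-\Delta\tau_{m-1}}{2i(\partial_\nu\tau_{m-1})^2}.$$
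The second equality follows by subtracting the transport equations for $A_{m-1}$ and $A_m$ on $\Gamma$, where their tangential terms coincide.

On the ray $\Delta\tau_m=q_1+q_2$, so (21) gives
$$I_m(y_m)=(-1)^m\frac{i(\sigma_1+\sigma_2)}{2\sin^2\theta},\qquad\sum_{m=1}^{2N}I_m(y_m)=0.\tag{23}$$
By (22) and (23), we can choose the corrections so that $h_{2N}^p=h_0^p+c$ with *the same constant* $c$ for $p=1$ and $p=2$.

*Step 4. Assembly.* Let $k_0\to+\infty$ run through the real solutions of $\mu e^{ik_0L}=1$, and put $k=k_0+ic/(Lk_0)$. Then $\mu e^{ikL}=e^{-c/k_0}$. For both values of $p$ this gives
$$W_{2N}^p-W_0^p=e^{ik\tau_0}O(k_0^{-2}).$$

By Borel's lemma, realize all the series by smooth functions. Cut off each beam to a thin fixed tube about its extended side, with the ends of the tube outside $\overline D$. In the tube $|e^{ik\tau_m}|\le Ce^{-c'k_0|\xi|^2}$ with $c'>0$. So the cutoffs, and all errors vanishing to infinite order on the ray, contribute $O(k_0^{-\infty})$ together with their derivatives. Put
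$$U_1=\sum_{m=0}^{2N-1}(-1)^mW_m^1,\qquad U_2=\sum_{m=0}^{2N-1}W_m^2.$$
Each $e^{ik\tau_m}$ has $L_2$ norm $O(k_0^{-1/2})$ on its tube. Hence $\|(\Delta+k^2)U_p\|=O(k_0^{-3/2})$.

It remains to make the boundary conditions exact. On $\Gamma$ near $y_m$, up to $O(k_0^{-\infty})$,
$$U_1=k^{-2}e^{ik\tau_m}R_1,\qquad\partial_\nu U_2=k^{-1}e^{ik\tau_m}R_2,$$
where $R_1,R_2$ are supported near $y_m$ and bounded in $C^\infty$ uniformly in $k$. Choose functions $\tilde R_p$ on $\overline D$ with the same two properties and with
$$\tilde R_1=R_1,\qquad\tilde R_2=\frac{R_2}{i\partial_\nu\tau_m},\qquad\partial_\nu\tilde R_2=0\quad\text{on }\Gamma.$$
At each vertex subtract $k^{-2}e^{ik\tau_m}\tilde R_p$ from $U_p$. Remove the remaining $O(k_0^{-\infty})$ boundary data by a smooth lifting. By the eikonal equation, these corrections preserve the bound $\|(\Delta+k^2)U_p\|=O(k_0^{-3/2})$.

Gaussian integration shows that a beam on a side of length $\ell$ has squared norm $(\pi\mathcal E\ell+o(1))/k_0$. Distinct sides meet only at vertices and at nonzero angles, so the inner products of distinct beams are $O(k_0^{-3/2})$. In $U_2-U_1$ the leading terms cancel on the long sides and double on the short sides. Therefore
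$$k_0\|U_p\|^2\to\pi\mathcal EL,\qquad k_0\|U_1-U_2\|^2\to4\pi\mathcal EN\ell_2.$$

Put $u_p=(k_0/(\pi\mathcal EL))^{1/2}U_p$. By self-adjointness, $|\operatorname{Im}k^2|\,\|u_p\|\le\|(\Delta+k^2)u_p\|\to0$. So (20) holds with $\lambda=\operatorname{Re}k^2$. ∎

**Theorem 5.** Let $\varpi$ be a concave modulus of continuity with $\varpi(r)/r\to\infty$ as $r\to0$. There are a bounded domain $D\subset\mathbb R^3$ of class $C^{1,\varpi}$ and functions $\varphi^l\in C_0^\infty(D)$ with $\|\varphi^l\|_{L_2(D)}=1$ such that, for every $T>0$,
$$\max_{|t|\le T}\big\|e^{it\Delta_1}\varphi^l-e^{it\Delta_2}\varphi^l\big\|_{L_2(D)}\to0\qquad\text{as }l\to\infty.\tag{24}$$
In this domain estimate (13) fails for every $T$, even with $a_1=0$ and with $\Omega$ in place of $\Omega_\delta$.

**Proof.** Take the domain of Lemma 4. Since $\ell_2/\ell_1\to0$, Lemma 5 and a diagonal choice give real $\lambda_l$ and smooth $u_p^l$ satisfying the boundary conditions, with
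$$\|u_p^l\|\to1,\qquad\|(\Delta+\lambda_l)u_p^l\|\to0,\qquad\|u_1^l-u_2^l\|\to0.$$
The pairs $\psi^l=e^{-ia_0\lambda_lt}u^l$ belong to $B_1\times B_2$. With $a_1=0$ and $g^l=|P\psi^l|$, they satisfy (12) and violate (13) for large $l$.

Now choose normalized $\varphi^l\in C_0^\infty(D)$ with $\|\varphi^l-u_1^l\|\to0$. Then also $\|\varphi^l-u_2^l\|\to0$. Duhamel's formula gives
$$\|e^{it\Delta_p}\varphi^l-e^{-i\lambda_lt}\varphi^l\|\le2\|\varphi^l-u_p^l\|+|t|\,\|(\Delta+\lambda_l)u_p^l\|,\qquad p=1,2,$$
and (24) follows. ∎

To state this in terms of the criterion, take $a_1=0$, $a_2=0$, $f=0$, constant $a$, and $\varphi_1=\varphi_2=\varphi^l$. The control then multiplies both mild solutions by the same bounded function of $t$. Hence $\sup_{v\in V}J_0(v)\to0$ as $l\to\infty$, although the initial states have norm one.

## Conclusion

In a bounded $C^{1,1}$ domain, under condition (5), the Dirichlet–Neumann criterion together with the right-hand sides controls the full $L_2$ size of both states. For the cubic equation this holds among uniformly bounded solutions. It yields Lipschitz recovery of both initial states from the difference of the solutions, and simultaneous exact controllability of the linear equation without the gradient term. In three dimensions, Lipschitz continuity of the normal cannot be replaced by any weaker modulus of continuity.

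## Recommendations

The constant in (13) comes from a compactness argument, and an explicit bound would be useful for numerical work. Our counterexample is nonconvex and uses the third dimension to separate the trajectories. We do not know whether the class $C^{1,1}$ is sharp in the plane, or whether (13) holds in every bounded convex domain.
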